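# Generalization Ability of Moderately Wide Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a deep ReLU residual network on $\mathbb S^{d-1}$ must be for its excess risk to follow that of kernel regression with the residual neural tangent kernel (RNTK). Lai, Yu, Tian and Lin proved that a width polynomial in the sample size $n$ and in the inverse of the least Gram eigenvalue suffices. For $d\ge3$, inputs with bounded density and a target in the RKHS, we show the following, up to logarithmic factors. *i)* If the horizon $T$ is at most the optimal stopping time and the width satisfies $m\ge T^2$, then the two risks differ by at most $m^{-1/2}+n^{-1}$ on $[0,T]$. *ii)* The order $m^{-1/2}$ cannot be improved for any nonzero target. Hence width $n^{1+1/(2d-1)}$ is necessary and sufficient for following the kernel risk curve to minimax precision, and the early-stopped network is minimax optimal at this width. We also improve the convergence rate for arbitrary data and all times from $m^{-1/12}$ to $m^{-1/2}$.

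## 1 Introduction

Residual networks [8] are among the most widely used architectures in deep learning. Their training at large width is described by the neural tangent kernel of Jacot et al. [10], whose residual version was computed in [9].

Lai, Yu, Tian and Lin [11] turned this description into a statistical guarantee. Their main theorem states that the excess risks of the network and of RNTK regression stay within $\epsilon$ of each other once
$$m\ge \mathrm{poly}\big(n,\lambda_0^{-1},\|y\|_2,\log(1/\delta),1/\epsilon\big).$$
Here $\lambda_0$ is the least eigenvalue of the kernel matrix. Taking $\epsilon$ of order $n^{-d/(2d-1)}$, they deduce that stopping at $t_*\propto n^{d/(2d-1)}$ is minimax optimal. Their proof needs $m$ of order at least $(n^2/\lambda_0)^{15}$, and their kernel approximation has rate $m^{-1/12}\sqrt{\log m}$.

In this paper we find the width that this comparison really requires, for the same network and training procedure. Section 2 recalls the model, Section 3 states the approximation theorems, and Section 4 draws the statistical conclusions. The proofs are in the appendices.

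### 1.1 Contributions

• *The optimal approximation of the risk.* Up to time $T\le t_*$, accuracy $\epsilon\ge 1/n$ is reached at width $\max(T^2,\epsilon^{-2})$, up to logarithms (Theorem 3.1). The eigenvalue $\lambda_0$ plays no role. Theorem 3.2 shows that the exponent of $\epsilon$ is optimal.

• *The minimax rate at moderate width.* Width $n^{2d/(2d-1)}\,\mathrm{polylog}(n)$ suffices for minimax optimality (Theorem 4.1). The exponent is at most $6/5$ and tends to $1$ as $d$ grows.

• *Arbitrary data and all times.* As a by-product, the theorem of [11] holds in its original generality with an explicit width and rate $m^{-1/2}$ (Theorem 3.3).

### 1.2 Related works

The follow-up [16] extends [11] to general compact domains and keeps the rate $m^{-1/12}$. The closest results without $\lambda_0$ concern deep fully connected networks. For ReLU networks, the bound of [17] on the squared distance to the kernel predictor contains a term $T^4m^{-1/3}$. For smooth activations, [18] obtains $T^4/m$. The table lists the widths at which these analyses reach the minimax rate $1/t_*$ for a target in the RKHS, ignoring logarithms.

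| Work | Network | Width |
|---|---|---|
| [11] | deep residual, ReLU | at least $(n^2/\lambda_0)^{15}$ |
| [17] | deep fully connected, ReLU | $t_*^{15}$ |
| [18] | deep fully connected, smooth | $t_*^{5}$ |
| this paper | deep residual, ReLU | $t_*^{2}$ |

The works [17, 18] also cover discrete time, other source conditions and arbitrary input distributions, whereas we use the density of the inputs. For two-layer networks with smooth activations, [13] attains the minimax rate at width about $t_*$. That analysis uses smoothness and the independence of the neurons, and neither is available here.

Several of our tools have known origins. Treating activation changes as sparse perturbations goes back to [1]. Sharp concentration of ReLU kernels through the angles between layers appears in [4], and union bounds over activation patterns appear in [7]. Bounding occupation measures by moments and local nondeterminism is Berman's method [2]. The new step is to combine an occupation bound for every deep neuron (Lemma B.2) with a square-summable bound on the largest movement of each neuron (Lemma A.1 v). Together they show that the deep layers behave, on average over the input, as if the activation were smooth.

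### 1.3 Preliminaries

We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\in[n]$. The $x_i$ are i.i.d. from a probability measure $\mu$ on $\mathbb S^{d-1}$, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\varsigma^2)$, independent of the inputs. The excess risk is $\mathcal E(f)=\|f-f_*\|^2_{L^2(\mu)}$. We write $X=(x_i)_{i\le n}$, and $\mu_n$ for the empirical measure, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. We fix $c_*>0$ and put $t_*=c_*n^{d/(2d-1)}$.

**Notation.** We use $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for operator norms. Put
$$\Lambda=\log(enm/\delta),\qquad \eta=m^{-1/2}+n^{-1}.$$
The constants $c$, $C$ and those in $O(\cdot)$ depend only on $d,\varsigma,c_*$, the network parameters $L,a$, and the bounds in Assumption 1 below. We write $U\lesssim V$ for $U\le C\Lambda^CV$. We always assume $m\ge C\Lambda^C$.

An event holds *with high probability* (w.h.p.) if its failure probability is at most $e^{-k\Lambda}$, where $k$ can be any constant at the price of larger constants elsewhere. We may therefore intersect $e^{O(\Lambda)}$ such events. We use the standard concentration inequalities in [15]. In particular, w.h.p.:

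- a centered Gaussian vector satisfies $|Z|^2\lesssim\mathbb E|Z|^2$;
- a standard Gaussian vector satisfies $|z^\top Hz-\operatorname{tr}H|\lesssim\|H\|_F$;
- a sum of independent variables in $[0,b]$ is at most twice its mean plus $O(b\Lambda)$.

## 2 Residual neural tangent kernel

Fix $L\ge2$ and $a\in(0,1)$. Let $\beta=\sqrt2a$ and $\sigma(s)=\max(s,0)$. The network of [11] has output $v^\top\alpha^L$, where
$$\alpha^0=\frac{Ax}{\sqrt m},\qquad g^l=W^l\alpha^{l-1},\qquad \alpha^l=\alpha^{l-1}+\frac\beta mV^l\sigma(g^l),\qquad l\in[L].$$
The entries of $A\in\mathbb R^{m\times d}$, $W^l,V^l\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$ are initially independent standard Gaussians. Only the $W^l$ and $V^l$ are trained.

As in [11], we take two copies with identical initial weights and set $f=(f^{(1)}-f^{(2)})/\sqrt2$. The vector $\theta$ collects the trained weights of both copies, and $f(\cdot;\theta_0)=0$. Training follows the gradient flow
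$$\dot\theta_t=-\frac1n\sum_i\big(f(x_i;\theta_t)-y_i\big)\nabla f(x_i;\theta_t),\tag{1}$$
with gradients computed using $\sigma'(0)=0$. We write $f^m_t=f(\cdot;\theta_t)$ and $r^m_t(x,x')=\langle\nabla f(x;\theta_t),\nabla f(x';\theta_t)\rangle$.

Since (1) is discontinuous, we allow $(\nabla f(x_i;\theta_t))_i$ to be replaced by any convex combination of limits of $(\nabla f(x_i;\theta'))_i$ as $\theta'\to\theta_t$. Absolutely continuous solutions then exist locally [6]. The chain rule holds along them, because an absolutely continuous function has derivative zero almost everywhere on its zero set. So the loss $\frac12\|f^m_t-y\|_n^2$ has derivative $-|\dot\theta_t|^2$, and solutions are global. Our results hold for every solution. All our gradient bounds hold near $\theta_t$ and survive limits and convex combinations, so we keep the notation (1).

To define the RNTK, let
$$\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi,\qquad \cos\psi(\vartheta)=\frac{\cos\vartheta+a^2\kappa_1(\cos\vartheta)}{1+a^2}.$$
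Put $\vartheta_0=\arccos(x\cdot x')$, $\vartheta_l=\psi(\vartheta_{l-1})\in[0,\pi]$ and $u_l=\cos\vartheta_l$. Then $r(x,x')=\Theta_L$, where $\Theta_0=0$ and
$$\Theta_l=\big(1+a^2\kappa_0(u_{l-1})\big)\Theta_{l-1}+a^2(1+a^2)^{l-1}\big(\kappa_1(u_{l-1})+u_{l-1}\kappa_0(u_{l-1})\big).\tag{2}$$
This is the kernel of [9, 11], with the constant prefactor that makes it the limit of $r_0^m$. Let $\mathcal H$ be its RKHS.

**Lemma 2.1.** *The map $\psi$ is Lipschitz, $\max\psi<\pi$, and $|r(x,x)-r(x,x')|=O(|x-x'|)$.*

*Proof.* Since $0\le\kappa_1\le1$, we have $\cos\psi\ge-1/(1+a^2)$ and $1\pm\cos\psi\ge(1\pm\cos\vartheta)/(1+a^2)$. Hence $\sin\psi\ge\sin\vartheta/(1+a^2)$. Since $\kappa_1'=\kappa_0\in[0,1]$, we also have $0\le\psi'\sin\psi\le\sin\vartheta$. So $\psi$ is Lipschitz, and by (2), $r$ is a Lipschitz function of $\vartheta_0$. ∎

Let $K=r(X,X)/n$ and $\varphi_t(\lambda)=\int_0^te^{-s\lambda}ds$. The kernel gradient flow started at zero is
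$$f_t^{NTK}=\frac1n\sum_ic_{t,i}\,r(\cdot,x_i),\qquad c_t=\varphi_t(K)y,\qquad \dot c_t=y-f_t^{NTK}(X).$$
We will often use $\varphi_t(\lambda)\le\min(t,1/\lambda)$.

## 3 Uniform convergence of residual networks

**Assumption 1.** *We have $d\ge3$, the measure $\mu$ has a bounded density with respect to the uniform measure, and $\|f_*\|_{\mathcal H}\le R$.*

Our main result is the following.

**Theorem 3.1.** *Under Assumption 1 there is a constant $C$ with the following property. Let $\delta\in(0,1)$, $1\le T\le t_*$ and $m\ge C\Lambda^CT^2$. Then, with probability at least $1-\delta$ over the data and the initialization,*
$$\sup_{0\le t\le T}\Big\{\big|\mathcal E(f^m_t)-\mathcal E(f^{NTK}_t)\big|+\|f^m_t-f^{NTK}_t\|_{L^2(\mu)}^2\Big\}\le C\Lambda^C\Big(\frac1{\sqrt m}+\frac1n\Big).$$

The bound does not grow with $T$. For $m\le n^2$ it is sharp up to logarithms.

**Theorem 3.2.** *Suppose that Assumption 1 holds and that $f_*\ne0$ in $L^2(\mu)$. For each $\delta\in(0,1)$ there is $C$, depending also on $f_*,\mu,\delta$, such that for $n\ge C$ and $m\ge C\Lambda^C$, with probability at least $1-\delta$,*
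$$\sup_{0\le t\le1}\big|\mathcal E(f^m_t)-\mathcal E(f^{NTK}_t)\big|\ge\frac1{C\Lambda^C\sqrt m}.$$

The next theorem does not need Assumption 1. It sharpens Theorem 3.1 and Proposition 3.2 of [11] in their own setting.

**Theorem 3.3.** *Let $d\ge2$, let $\mu$ be arbitrary and let $|f_*|\le R$. Fix any data with $\lambda_0=\lambda_{\min}(r(X,X))>0$, and put $\Xi=n(1+\|y\|_n)/\lambda_0$. If $m\ge C\Lambda^C\Xi^4$, then with probability at least $1-\delta$,*
$$\sup_{t\ge0}\sup_{x,x'}|r^m_t(x,x')-r(x,x')|\lesssim\frac{\Xi}{\sqrt m},\qquad \sup_{t\ge0}\big|\mathcal E(f^m_t)-\mathcal E(f^{NTK}_t)\big|\lesssim\frac{\Xi^3}{\sqrt m}.$$

The usual perturbation bound for $\nabla f$ on a ball of constant radius is of order $m^{-1/6}$, which is too weak for Theorem 3.1. Our proof has three parts.

*i)* For layers $l\ge2$, the change of every directional derivative is $\lesssim\eta$ in $L^1$, uniformly over the ball. This controls its correlation with the noise, although the weights depend on the noise.

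*ii)* The first layer contains neurons with very short weight vectors, for which this argument fails. Its activation regions are half-spaces, so we use cancellation in the noise instead.

*iii)* We compare $\theta_t$ with an explicit path built from the kernel flow. The main part of $f^m_t-f_t^{NTK}$ grows like $\sqrt t\,\eta$, while $f^{NTK}_t-f_*$ decays like $1/\sqrt t$. The difference of the risks is governed by their product.

## 4 Generalization ability of residual networks

### 4.1 Moderate width suffices for the minimax rate

Let $\mu$ be uniform. The minimax rate over the ball of $\mathcal H$ is $n^{-d/(2d-1)}$ [3, 11]. By [12, Corollary 4.4], as applied to the RNTK in [11], for each $\delta$ and all large $n$,
$$\mathcal E(f^{NTK}_{t_*})\le Cn^{-d/(2d-1)}\log^2(6/\delta)\quad\text{with probability at least }1-\delta.\tag{3}$$

**Theorem 4.1 (Early stopping at moderate width).** *Suppose that Assumption 1 holds and that $\mu$ is uniform. There is $C$ such that for each $\delta\in(0,1)$, all large $n$ and every $m\ge n^{2d/(2d-1)}(\log n)^C$, with probability at least $1-2\delta$,*
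$$\mathcal E(f^m_{t_*})\le Cn^{-d/(2d-1)}\log^2(6/\delta).$$

### 4.2 Narrower networks leave the kernel risk curve

Consider the property
$$\sup_{t\le t_*}\big|\mathcal E(f^m_t)-\mathcal E(f^{NTK}_t)\big|\le n^{-d/(2d-1)}$$
for a fixed nonzero target, large $n$, and widths at most polynomial in $n$. By Theorem 3.1, it holds with probability $1-\delta$ when $m\ge n^{2d/(2d-1)}(\log n)^C$. By Theorem 3.2, it fails with probability $1-\delta$ when $(\log n)^C\le m\le n^{2d/(2d-1)}(\log n)^{-C}$. Thus $2d/(2d-1)$ is the exact width exponent for this property.

## 5 Conclusion and discussion

Up to logarithms, we have identified the width at which a deep ReLU residual network reproduces the RNTK risk curve to minimax precision, and the rate of this approximation.

The lower bound concerns the whole risk curve. It does not exclude that a narrower network attains the minimax rate at time $t_*$. We also do not claim that the powers of $\Xi$ in Theorem 3.3 are optimal, and we have not tracked the dependence on the depth. Our proof of Theorem 3.1 does not cover $d=2$, where the integral in Lemma B.2 diverges.

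## A Pointwise estimates and proof of Theorem 3.3

**Further notation.** We abbreviate $f_t=f^m_t$, $\bar f_t=f^{NTK}_t$ and $\Phi(x)=\nabla f(x;\theta_0)$. Network quantities are evaluated at $\theta_0$ unless stated otherwise. For one copy, let $D^l=\operatorname{diag}\sigma'(g^l)$, $G^l=\partial g^l/\partial\theta$, $J^l=\partial\alpha^l/\partial\theta$ and
$$M^l=I+\tfrac\beta mV^lD^lW^l,\qquad Q^{l,k}=M^l\cdots M^{k+1}\tfrac\beta mV^k\quad(k\le l).$$
We have $J^0=0$, and for a direction $u$ with blocks $U_W^l,U_V^l$,
$$G^lu=U_W^l\alpha^{l-1}+W^lJ^{l-1}u,\qquad J^lu=J^{l-1}u+\tfrac\beta m\big(U_V^l\sigma(g^l)+V^lD^lG^lu\big).\tag{4}$$

Without a layer superscript, the index $j$ runs over all $2Lm$ neurons of both copies. The set of first-layer neurons is $I_1$. Neuron $j$ has pre-activation $g_j(x)$, with gradient $G_j(x)$ in $\theta$. If it lies in layer $l$, then $b_j(x)$ denotes its entry in $\pm\sqrt{m/2}\,(Q^{L,l})^\top v$, where the sign is that of its copy. Finally,
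$$[u]_j=\sup_{x\in\mathbb S^{d-1}}|\langle G_j(x),u\rangle|.$$

### A.1 Initialization

W.h.p., $A^\top A/m=I+O(\sqrt{\Lambda/m})$ and $\|W^l\|,\|V^l\|,|v|=O(\sqrt m)$. By induction, $\alpha^l$ is then $O(1)$-Lipschitz in $x$, and
$$|\alpha^l|,\ \|M^l\|,\ \|G^l\|,\ |\nabla f|=O(1),\qquad \|J^l\|,\ \|Q^{l,k}\|=O(m^{-1/2}).\tag{5}$$
These bounds hold whenever $|\theta-\theta_0|\le\sqrt m$. They also hold if the $D^l$ are frozen at arbitrary diagonal $0/1$ matrices and $\sigma(g^l)$ is read as $D^lg^l$. When we condition on earlier layers, we assume (5) for those layers.

**Lemma A.1.** *W.h.p. the following hold for all $x,x'\in\mathbb S^{d-1}$.*

*i) Both $r_0^m(x,x')$ and $\operatorname{tr}\big(J^L(x)J^L(x')^\top\big)$ differ from $r(x,x')$ by $\lesssim m^{-1/2}$.*

*ii) For $s\ge0$, $\#\{j:|g_j(x)|\le s\}\lesssim ms+1$. Every set $I$ of neurons satisfies $\#I\lesssim1+(m|g_I(x)|)^{2/3}$, where $g_I=(g_j)_{j\in I}$.*

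*iii) For all $j$, $|b_j(x)|\lesssim1$ and $[\Phi(x')]_j\lesssim m^{-1/2}$.*

*iv) For $k<l$ and $N\ge1$, every submatrix of $W^lQ^{l-1,k}(x)$ with at most $N$ rows and $N$ columns has norm $\lesssim\sqrt{N/m}$.*

*v) For all $u$, $\sum_j[u]_j^2\lesssim|u|^2$.*

*Proof.* We obtain uniformity in $x$ in two ways. The first is an $m^{-2}$-net of the sphere, which has $e^{O(\Lambda)}$ points. Moving to the nearest net point changes each $g_j$ by at most $1/m$.

The second is a count of activation patterns. With $D^1,\dots,D^{l-1}$ frozen, $g^l$ is linear in $x$, and $m$ linear forms on $\mathbb R^d$ have $O(m^d)$ sign vectors. So only $e^{O(\Lambda)}$ patterns $(D^1,\dots,D^l)$ occur, and their list is determined by the weights up to $W^l$. For a frozen pattern, $G^l$ and $J^l$ are linear in $x$ and $Q^{l,k}$ is constant. It therefore suffices to bound linear or bilinear expressions in these matrices for each pattern and for the basis vectors of $\mathbb R^d$.

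*Forward pass.* Fix two net points and condition on the layers before $l$. The block is positively homogeneous, so we may normalize its inputs $\alpha,\alpha'$. Let $\vartheta$ be their angle. Let $(z,k)$ be $(\alpha,\sigma(W^l\alpha))$, or $(\alpha',\sigma(W^l\alpha'))$, or the difference of these two pairs. The coordinates of $k$ are i.i.d. with $|k_j|\le|W^l_j\cdot z|$, where $W^l_j$ is row $j$. Bernstein's inequality and Gaussian concentration in $V^l$ give
$$\big|z+\tfrac\beta mV^lk\big|^2=|z|^2+\beta^2\mathbb Ek_1^2+O(\sqrt{\Lambda/m})\,|z|^2.$$
Up to $O(\sqrt{\Lambda/m})$, the outputs therefore have norms $\sqrt{1+a^2}$ and distance $2\sqrt{1+a^2}\sin(\psi(\vartheta)/2)$. Since $\max\psi<\pi$, their angle is $\psi(\vartheta)+O(\sqrt{\Lambda/m})$.

As $\psi$ is Lipschitz, induction shows that $|\alpha^l(x)|^2=(1+a^2)^l$ and $\angle(\alpha^l(x),\alpha^l(x'))=\vartheta_l$, up to errors $\lesssim m^{-1/2}$. The Lipschitz bound on $\alpha^l$ extends this to the sphere.

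*ii)* Given the earlier layers, the $g^l_j(x)$ are i.i.d. Gaussians with variance at least $1/2$. The count in layer $l$ is thus binomial with mean $O(ms)$. A union bound over the net and over dyadic $s\in[1/m,1]$ proves the first claim. For the second, optimize $\#I\lesssim ms+1+|g_I|^2/s^2$ over $s$.

*i)* Primes indicate evaluation at $x'$, and $\approx$ means equality up to $\lesssim m^{-1/2}$. Bernstein's inequality and the forward pass give
$$\tfrac2m\operatorname{tr}(D^lD'^l)\approx\kappa_0(u_{l-1}),\qquad \tfrac2m\langle\sigma(g^l),\sigma(g'^l)\rangle\approx(1+a^2)^{l-1}\kappa_1(u_{l-1})$$
on the net. The first estimate extends to the sphere by ii), and the second by Lipschitz continuity.

Put $\hat\Theta_l=\operatorname{tr}(J^lJ'^{l\top})$ and expand it using (4). The $U_V^l$ block is orthogonal to the others and contributes $\frac{\beta^2}m\langle\sigma(g^l),\sigma(g'^l)\rangle$. The terms linear in $V^l$ are conditionally Gaussian with standard deviation $O(1/m)$. The quadratic term is $\beta^2m^{-2}\sum_k(V^l_k)^\top HV_k^l$, where $H=D^lG^lG'^{l\top}D'^l$ has $\|H\|_F=O(\sqrt m)$. It is therefore $\approx\frac{\beta^2}m\operatorname{tr}H$. Next, since $\|J^{l-1}J'^{l-1\top}\|_F=O(m^{-1/2})$,
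$$(G^lG'^{l\top})_{jj}=\langle\alpha^{l-1},\alpha'^{l-1}\rangle+(W^l_j)^\top J^{l-1}J'^{l-1\top}W^l_j\approx(1+a^2)^{l-1}u_{l-1}+\hat\Theta_{l-1}.$$
The pattern count makes these estimates uniform. So $\hat\Theta_l$ satisfies (2) up to $\lesssim m^{-1/2}$. In the same way, $r_0^m=v^\top J^LJ'^{L\top}v\approx\hat\Theta_L$.

*iii)* Given all weights except $v$, the variables $b_j(x)$ and $\langle G_j(x),\Phi(x')\rangle$ are centered Gaussians. By (5), their variances are $O(1)$ and $O(1/m)$. Apply the pattern count.

*iv)* Given the earlier layers, a fixed submatrix is a standard Gaussian matrix of size at most $N\times N$ times a matrix of norm $O(m^{-1/2})$. Its norm is $O(\sqrt{N\Lambda/m})$ except with probability $e^{-k'N\Lambda}$, for any constant $k'$. There are $e^{O(N\Lambda)}$ submatrices and patterns, so a union bound applies.

*v)* The term $U_W^l\alpha^{l-1}$ in (4) contributes $O(\|U_W^l\|_F^2)$ to the sum. For the other term, let $\mathcal J$ be the set of values of $J^{l-1}$ at frozen patterns and basis vectors. Then
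$$\sup_x|(W_j^l)^\top J^{l-1}(x)u|\le\sqrt d\max_{J\in\mathcal J}|(W_j^l)^\top Ju|.$$
It suffices to show that, for every choice of $J_1,\dots,J_m\in\mathcal J$, the matrix with rows $(W_j^l)^\top J_j$ has norm $\lesssim1$.

For a unit vector $z\in\mathbb R^m$, the vector $\sum_jz_jJ_j^\top W^l_j$ is conditionally Gaussian. Its covariance $\sum_jz_j^2J_j^\top J_j$ has trace $O(1)$ and norm $O(1/m)$. So its length is $O(\sqrt\Lambda)$ except with probability $e^{-k'm\Lambda}$. Take a union bound over the $e^{O(m\Lambda)}$ choices and over a $1/2$-net of at most $5^m$ vectors $z$. ∎

From now on we work on this event.

### A.2 During training

Let $\theta=\theta_0+h$ with $\rho=|h|\le\sqrt m$, and mark values at $\theta$ by a tilde. For a given input $x$, define $\chi_j=\sigma'(\tilde g_j)-\sigma'(g_j)$ and
$$F=\{j:|g_j|\le|\tilde g_j-g_j|\},\qquad F'=\{j\in F:|g_j|>2|\langle G_j,h\rangle|\},$$
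$$N=N(x,\theta)=\#F+\rho\sqrt m+1.$$
Outside $F$, the numbers $g_j$ and $\tilde g_j$ are nonzero and have the same sign. Note that $\rho^2\le N=O(m)$, and that $N$ is upper semicontinuous in $\theta$.

**Lemma A.2.** *For all $x$, all such $\theta$ and all unit vectors $u$:*

*i) $\big|\langle\nabla f(x;\theta)-\Phi(x),u\rangle-m^{-1/2}\sum_jb_j\chi_j\langle G_j,u\rangle\big|\lesssim N/m$, and $|\nabla f(x;\theta)-\Phi(x)|\lesssim\sqrt{N/m}$;*

*ii) $N\lesssim\#\{j:|g_j|\le2|\langle G_j,h\rangle|\}+\rho\sqrt m+1$;*

*iii) $\sum_{j\in F'}|g_j|\lesssim\rho N/\sqrt m$.*

*Proof.* We compute in each copy separately, and measure remainders in the Euclidean norm. By (5), $|\tilde\alpha^l-\alpha^l|=O(\rho/\sqrt m)$ and $|\tilde g^l-g^l|=O(\rho)$.

The vector $z^l=(\tilde D^l-D^l)\tilde G^lu$ is supported on $F$ and has norm $O(1)$. Subtracting (4) at $\theta_0$ from (4) at $\theta$ gives
$$\begin{aligned}(\tilde G^l-G^l)u&=W^l(\tilde J^{l-1}-J^{l-1})u+O(\rho/\sqrt m),\\(\tilde J^l-J^l)u&=M^l(\tilde J^{l-1}-J^{l-1})u+\tfrac\beta mV^lz^l+O(\rho/m).\end{aligned}$$
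Hence $(\tilde J^l-J^l)u=\sum_{k\le l}Q^{l,k}z^k+O(\rho/m)$. Taking $l=L$ yields
$$\langle\nabla f(x;\theta)-\Phi(x),u\rangle=m^{-1/2}\sum_jb_j\chi_j\langle\tilde G_j,u\rangle+O(\rho/\sqrt m).$$
By Lemma A.1 iv), the restriction of $(\tilde G^l-G^l)u$ to $F$ has norm $\lesssim\sqrt{N/m}$. Replacing $\tilde G_j$ by $G_j$ therefore costs $\lesssim m^{-1/2}\sqrt N\sqrt{N/m}=N/m$. Also $\rho/\sqrt m\le N/m$. This proves the first bound in i), and the second follows from Cauchy–Schwarz and (5).

Next, $o^l=\sigma(\tilde g^l)-\sigma(g^l)-D^l(\tilde g^l-g^l)$ is supported on $F$ and has norm $O(\rho)$. The remainders $\zeta^l=\tilde g^l-g^l-G^lh$ and $\Delta^l=\tilde\alpha^l-\alpha^l-J^lh$ satisfy
$$\zeta^l=W^l\Delta^{l-1}+O(\rho^2/\sqrt m),\qquad \Delta^l=M^l\Delta^{l-1}+\tfrac\beta mV^lo^l+O(\rho^2/m).$$
The same argument gives $|\zeta_F|\lesssim\rho\sqrt{N/m}$. On $F'$ we have $|g_j|\le|g_j|/2+|\zeta_j|$, so $|g_{F'}|\lesssim\rho\sqrt{N/m}$. Cauchy–Schwarz gives iii). Lemma A.1 ii) gives $\#F'\lesssim1+(\rho\sqrt m)^{2/3}N^{1/3}$, and Young's inequality then gives ii). ∎

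### A.3 Lazy regime

**Lemma A.3.** *For any data, put $\ell_t=\int_0^t\|f_s-y\|_n\,ds$. If $\ell_t\le c\sqrt m$, then*
$$\|r^m_t-r_0^m\|_\infty\lesssim\frac{\ell_t}{\sqrt m}+\frac1m,\qquad \|f_t-\bar f_t\|_\infty\lesssim\frac{(1+\ell_t)\ell_t}{\sqrt m}\Big(1+\sqrt{\min(t,n/\lambda_0)}\Big).$$

*Proof.* By (5), $|\theta_s-\theta_0|=O(\ell_t)$, which is at most $\sqrt m/2$, for $s\le t$. Let $N_*$ be the supremum of $N(x,\theta_s)$ over $x$ and $s\le t$. Write $\theta_s-\theta_0=h'+h''$, where $h'$ is the integral of (1) with $\Phi(x_i)$ in place of the gradients. Lemmas A.1 iii) and A.2 i) give $[h']_j\lesssim\ell_t/\sqrt m$ and $|h''|\lesssim\ell_t\sqrt{N_*/m}$.

A neuron counted in Lemma A.2 ii) has $|g_j|\le4[h']_j$ or $|g_j|\le4|\langle G_j,h''\rangle|$. The neurons of the second kind form a set $I$ with $|g_I|=O(|h''|)$. Lemma A.1 ii) therefore gives
$$N_*\lesssim1+\ell_t\sqrt m+(\ell_t\sqrt m)^{2/3}N_*^{1/3},$$
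so $N_*\lesssim1+\ell_t\sqrt m$.

Now expand $r^m_t-r_0^m$ in the differences $\nabla f-\Phi$. The quadratic term is $\lesssim N_*/m$. So are the two linear terms, by Lemma A.2 i) in the direction $\Phi$ and Lemma A.1 iii). This proves the first bound.

Put $p_s(x)=\frac1n\sum_i(r^m_s-r)(x,x_i)(y_i-f_s(x_i))$. The difference $f_s-\bar f_s$ solves the homogeneous kernel flow equation with forcing $p_s$. Therefore
$$f_t-\bar f_t=\int_0^t\Big(p_s-\frac1nr(\cdot,X)\varphi_{t-s}(K)p_s(X)\Big)ds.\tag{6}$$
The second term in the integrand has $\mathcal H$-norm $\|K^{1/2}\varphi_{t-s}(K)p_s\|_n\le\sqrt{\min(t,n/\lambda_0)}\,\|p_s\|_\infty$. Since $\|p_s\|_\infty\lesssim(1+\ell_t)m^{-1/2}\|f_s-y\|_n$, the second bound follows. ∎

*Proof of Theorem 3.3.* Note that $\Xi\ge n/\lambda_0\ge c$. As long as $\ell_t\le3\Xi$, Lemmas A.1 i) and A.3 give $\|r^m_t-r\|_\infty\lesssim\Xi/\sqrt m$. By the width condition, this distance is at most $\lambda_0/(2n)$. Then $\|f_t-y\|_n\le e^{-\lambda_0t/(2n)}\|y\|_n$, and so $\ell_t\le2\Xi$. By continuity these bounds hold for all $t$.

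Lemma A.3 now gives $\|f_t-\bar f_t\|_\infty\lesssim\Xi^2\sqrt{n/\lambda_0}/\sqrt m$. Also $\|\bar f_t-f_*\|_\infty\lesssim\sqrt{n/\lambda_0}\,(1+\|y\|_n)$. The risks thus differ by $\lesssim\Xi^3/\sqrt m+\Xi^5/m\lesssim\Xi^3/\sqrt m$. ∎

## B Proof of Theorem 3.1

Assumption 1 is in force throughout, and $\nu$ stands for either $\mu$ or $\mu_n$.

### B.1 The measure of small pre-activations

**Lemma B.1.** *Let $z_1,\dots,z_N\in\mathbb R^P$ be i.i.d. with $|z_i|\le b$. Let $\Sigma$ and $\hat\Sigma$ be their population and empirical second moment matrices. With probability at least $1-Pe^{-s}$, we have $\Sigma\preceq2\hat\Sigma+(16b^2s/N)I$.*

*Proof.* Put $\gamma=16b^2s/N$. We may assume $\gamma\le b^2$. The matrices $(\Sigma+\gamma)^{-1/2}(z_iz_i^\top+\gamma)(\Sigma+\gamma)^{-1/2}$ are positive, have mean $I$, and have norm at most $2b^2/\gamma$. By the matrix Chernoff inequality [14], their average is $\succeq I/2$ except with probability $P\exp(-N\gamma/(16b^2))$. ∎

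**Lemma B.2.** *W.h.p., $\mu(|g_j|\le s)\lesssim s+m^{-1/2}$ for all $j\notin I_1$ and all $s\ge0$.*

*Proof.* Let $p=\lceil k\Lambda\rceil$ for a large constant $k$. We bound the $p$-th moment. Fix $z_1,\dots,z_p\in\mathbb S^{d-1}$, no two of them parallel. Let $\Gamma_l$ be the Gram matrix of the vectors $\alpha^l(z_i)$, and let $\Gamma=(\kappa_1(z_i\cdot z_{i'}))_{i,i'}$.

*Step 1: comparison with $\Gamma$.* Let $Y$ and $H_l$ have columns $\alpha^{l-1}(z_i)$ and $\sigma(g^l(z_i))$. Both are independent of $V^l$. Except with probability $e^{-cm}$, every $w$ in the range of $H_l$ satisfies $|V^lw|^2\ge m|w|^2/2$, and the projection of $V^lw$ on the range of $Y$ has norm at most $\sqrt m|w|/4$. Expanding $|Yu+\frac\beta mV^lH_lu|^2$ then gives
$$\Gamma_l\succeq\tfrac14\big(\Gamma_{l-1}+\beta^2H_l^\top H_l/m\big).$$

The first-layer pre-activations are $\xi_j\cdot x$, where, given $A$, the $\xi_j$ are i.i.d. $\mathcal N(0,A^\top A/m)$. Except with probability $e^{-cm}$, this covariance lies between $I/2$ and $2I$, so the density of $\xi_j$ is bounded below on the unit ball. By homogeneity, the vector $(\sigma(\xi_j\cdot z_i))_i\mathbf 1\{|\xi_j|\le1\}$ then has second moment matrix $\succeq c\Gamma$. Its norm is at most $\sqrt p$. Apply Lemma B.1 with $s=2p\log m$. Except with total probability $m^{-p}$,
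$$\Gamma_l\succeq c\Gamma-s_0^2I\quad\text{for all }l\ge1,\qquad\text{where } s_0^2=\frac{Cp^2\log m}m.\tag{7}$$

*Step 2: a lower bound for $\det\Gamma$.* The Taylor coefficients of $\kappa_1$ are nonnegative. Since $\kappa_1''(u)=1/(\pi\sqrt{1-u^2})$, the coefficient of even degree $q\ge2$ is at least $cq^{-5/2}$. Put $\varrho_1=1$ and $\varrho_i=\min_{i'<i}\sin\angle(z_i,z_{i'})$. We claim that
$$\operatorname{dist}^2\big(z_i^{\otimes q},\operatorname{span}\{z_{i'}^{\otimes q}:i'<i\}\big)\ge1/e\qquad\text{for }q\ge p^2/\varrho_i^2.$$

For $i'<i$, choose $w_{i'}\perp z_i$ with $(z_i+w_{i'})\cdot z_{i'}=0$ and $|w_{i'}|\le1/\varrho_i$. Put $w_{i'}=0$ for $i\le i'\le q$. Let $\mathsf T$ be the symmetrization of $\bigotimes_{i'\le q}(z_i+w_{i'})$. Then $\langle\mathsf T,z_i^{\otimes q}\rangle=1$, and $\mathsf T$ is orthogonal to the span. For a uniformly random permutation $\tau$ of $[q]$,
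$$|\mathsf T|^2=\mathbb E\prod_{i'<i}(1+w_{i'}\cdot w_{\tau(i')})\le\sum_{I\subseteq[i-1]}\varrho_i^{-2\#I}\,\mathbb P\big(\tau(I)\subseteq[i-1]\big)\le\Big(1+\frac p{q\varrho_i^2}\Big)^p\le e.$$
This proves the claim.

The feature map of $\kappa_1$ is a weighted direct sum of tensor powers. Summing the claim over even $q\ge p^2/\varrho_i^2$, we find that the feature of $z_i$ has squared distance at least $c(\varrho_i/p)^3$ from the span of the earlier features. Hence $\det\Gamma\ge\prod_ic(\varrho_i/p)^3$.

*Step 3: the moment.* Let $j$ lie in layer $l\ge2$, and let $s\ge s_0$. Given the earlier layers, $Z=(g_j(z_i))_i$ has law $\mathcal N(0,\Gamma_{l-1})$. On the event (7),
$$\mathbb P\big(\max_i|Z_i|\le s\big)\le e^{p/2}\,\mathbb Ee^{-|Z|^2/(2s^2)}=\frac{e^{p/2}}{\sqrt{\det(I+\Gamma_{l-1}/s^2)}}\le(Cs)^p\prod_i(p/\varrho_i)^{3/2}.$$
For $d\ge3$ we have $\int_0^\pi(\sin\vartheta)^{d-2-3/2}d\vartheta<\infty$. Therefore $\int\varrho_i^{-3/2}d\mu(z_i)=O(p)$, uniformly in the earlier points. Integrating over $z_p,\dots,z_1$ in this order gives
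$$\mathbb E\,\mu(|g_j|\le s)^p\le m^{-p}+(Cp^{5/2}s)^p.$$
By Markov's inequality, $\mu(|g_j|\le s)=O(p^{5/2}s)$ except with probability $e^{-p}$. A union bound over $j$ and over dyadic $s\in[s_0,1]$ finishes the proof. ∎

Define the weights $\omega_j=1$ for $j\notin I_1$ and $\omega_j=1+1/\max(|\xi_j|,m^{-1/2})$ for $j\in I_1$.

**Lemma B.3.** *W.h.p. the following hold:*

*i) $\nu(|g_j|\le s)\lesssim\omega_j(s+\eta)$ for all $j$ and $s\ge0$;*

*ii) $\sum_j\omega_j^2\lesssim m$;*

*iii) $\sum_{j\in I_1}\omega_j\mathbf 1\{|g_j(x)|\le s\}\lesssim ms$ for all $x$ and $s\ge m^{-1/2}$.*

*Proof.* For $\nu=\mu$, part i) follows from Lemma B.2 and the bound $\mu(|\xi_j\cdot x|\le s)=O(s/|\xi_j|)$. It is trivial when $|\xi_j|<m^{-1/2}$. For $\nu=\mu_n$, condition on the initialization and apply $\mu_n(E)\le2\mu(E)+O(\Lambda/n)$ to these sets, for dyadic $s\in[\eta,1]$.

Given $A$, the $\xi_j$ of one copy are i.i.d., with density at most a constant times that of $\mathcal N(0,2I)$. Since $d\ge3$, we get $\mathbb E\omega_j^2=O(1)$. Bounding $|\xi_j|$ below by its component orthogonal to $x$, we also get $\mathbb E\,\omega_j\mathbf 1\{|\xi_j\cdot x|\le s\}=O(s)$. As $\omega_j\le2\sqrt m$, the Chernoff bound gives ii). With the $m^{-2}$-net and dyadic $s\le1$, it also gives iii). For $s>1$, iii) follows from ii). ∎

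### B.2 Averaged perturbation of the gradient

We separate the sign changes of the first layer by writing
$$\langle\nabla f(x;\theta)-\Phi(x),u\rangle=\mathcal P_\theta u(x)+\mathcal R_\theta u(x),\qquad \mathcal P_\theta u=m^{-1/2}\sum_{j\in I_1}b_j\chi_j\langle G_j,u\rangle.$$

**Proposition B.4.** *W.h.p., for all $\theta=\theta_0+h$ with $|h|\lesssim1$ and all unit vectors $u$:*

*i) $\|\mathcal P_\theta u\|_{L^2(\nu)}+\|\mathcal R_\theta u\|_{L^2(\nu)}\lesssim\sqrt\eta$;*

*ii) $\|\mathcal R_\theta u\|_{L^1(\nu)}\lesssim\eta$;*

*iii) $|\langle\varepsilon,\mathcal P_\theta u\rangle_n|\lesssim\eta$;*

*iv) if $s\ge\eta$ and $h=h'+h''$ with $\max_{j\in I_1}[h']_j\le s$ and $|h''|\le\sqrt m\,s^2$, then $\|\mathcal P_\theta u\|_{L^2(\nu)}\lesssim s$.*

*Proof.* Lemmas A.2 ii), B.3 and A.1 v), with Cauchy–Schwarz, give
$$\int N(x,\theta)\,d\nu\lesssim\sum_j\omega_j([h]_j+\eta)+\sqrt m\lesssim m\eta.\tag{8}$$
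Both functions in i) are pointwise $\lesssim\sqrt{N/m}$, so i) follows.

*ii)* By Lemma A.2 i),
$$|\mathcal R_\theta u|\lesssim m^{-1/2}\sum_{j\in F\setminus I_1}[u]_j+N/m.$$
If $j\in F$ and $|g_j|>2[h]_j+[u]_j$, then $j\in F'$ and $[u]_j\le|g_j|$. By Lemma A.2 iii), these neurons contribute $\lesssim N/m$. By Lemmas B.3 i) and A.1 v), the contribution of the remaining neurons has integral
$$\lesssim m^{-1/2}\sum_{j\notin I_1}[u]_j\big([h]_j+[u]_j+\eta\big)\lesssim\eta.$$
Together with (8), this proves ii).

*iii)* For $j\in I_1$ we have $\langle G_j(x),u\rangle=u_j\cdot\alpha^0(x)$, where $u_j$ is the corresponding row of $u$. Hence
$$\langle\varepsilon,\mathcal P_\theta u\rangle_n=m^{-1/2}\sum_{j\in I_1}u_j\cdot Z_j,\qquad Z_j=\frac1n\sum_i\varepsilon_ib_j(x_i)\chi_j(x_i)\alpha^0(x_i).$$
Since $\tilde g_j$ is a linear form on $\mathbb R^d$, the vector $(\chi_j(x_i))_i$ takes $O(n^d)$ values as $\theta$ varies. For each value, $Z_j$ is Gaussian given $X$ and the initialization. A union bound gives $|Z_j|^2\lesssim\mu_n(\chi_j\ne0)/n$ for all $j$ and $\theta$. By Cauchy–Schwarz and (8), the sum is $\lesssim\sqrt{\eta/n}\le\eta$.

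*iv)* First-layer pre-activations are linear in $\theta$, so $\chi_j\ne0$ implies $|g_j|\le s+[h'']_j$. For the neurons with $[h'']_j\le s$, we use
$$\Big(\sum_j[u]_j\mathbf 1\{|g_j|\le2s\}\Big)^2\le\sum_j\omega_j\mathbf 1\{|g_j|\le2s\}\cdot\sum_j\frac{[u]_j^2}{\omega_j}\mathbf 1\{|g_j|\le2s\}.$$
By Lemma B.3, the first factor is $\lesssim ms$ and the second has integral $\lesssim s$. For the other first-layer neurons, the corresponding square is $\lesssim\sum_j\mathbf 1\{|g_j|\le2[h'']_j\}$. Its integral is $\lesssim\sum_j\omega_j[h'']_j\lesssim\sqrt m|h''|\le ms^2$. Dividing by $m$ proves iv). ∎

### B.3 A reference path

Let $\Psi$ be either of the feature maps $\Phi$ and $x\mapsto r(x,\cdot)$. W.h.p., for all $u$,
$$\|\langle\Psi,u\rangle\|_{L^2(\mu)}^2\lesssim\|\langle\Psi,u\rangle\|_n^2+|u|^2/n.\tag{9}$$
For $\Phi$ this is Lemma B.1, applied conditionally on the initialization. For the kernel features, we first project on the span of the features of a $1/n$-net. This span has dimension $O(n^d)$, and by Lemma 2.1 the projection changes each feature by $O(n^{-1/2})$. Lemma B.1 then applies again.

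Put $\bar t=1+t$ and
$$\bar h_t=\frac1n\sum_ic_{t,i}\Phi(x_i),\qquad q_t=\langle\Phi,\bar h_t\rangle-\bar f_t.$$

**Lemma B.5.** *Under the conditions of Theorem 3.1, w.h.p., for all $t\le T$:*

*i) $|\bar h_t|+\|\bar f_t\|_{\mathcal H}\lesssim1$ and $\|\bar f_t-f_*\|_{L^2(\nu)}\lesssim\bar t^{-1/2}$;*

*ii) $\|q_t\|_{L^2(\nu)}+\max_{j\in I_1}[\bar h_t]_j\lesssim\sqrt{\bar t/m}$.*

*Proof.* W.h.p. $\max_i|y_i|\lesssim1$, so $\|\dot c_t\|_n\lesssim1$. It is therefore enough to treat $t$ in a grid of mesh $1/m$. Condition on $X$ and the initialization. We can write $f_*(X)=K^{1/2}z$ with $\|z\|_n\le R$. Then $c_t$ is the sum of a signal part $\varphi_t(K)K^{1/2}z$ and a Gaussian noise part $\varphi_t(K)\varepsilon$. For the noise part it suffices to bound second moments.

*i)* Let $S_\Psi u=(\langle\Psi(x_i),u\rangle)_i$, viewed as a map into $(\mathbb R^n,\|\cdot\|_n)$. The vector $S_\Psi^*c_t$ is $\bar h_t$ or $\bar f_t$, according to the choice of $\Psi$. By Lemma A.1 i) and the width condition, $\|r^m_0-r\|_\infty\le1/T$. In both cases, therefore,
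$$S_\Psi S_\Psi^*\preceq K+I/T,\qquad |\Psi(x)-\Psi(x')|^2=O(|x-x'|+1/T).$$
The first bound shows that $\|S_\Psi^*\varphi_t(K)\|^2\le2t$, and that the signal part of $S_\Psi^*c_t$ has squared norm at most $2R^2$.

Let $\Pi$ project on the span of the features of a $T^{-1/d}$-net. Its rank is $O(T^{1-1/d})$, and $\|(I-\Pi)S_\Psi^*\|_{HS}^2=O(T^{-1/d})$. Splitting along $\Pi$ gives
$$\mathbb E|S_\Psi^*\varphi_t(K)\varepsilon|^2=\frac{\varsigma^2}n\|S_\Psi^*\varphi_t(K)\|_{HS}^2=O\Big(\frac{tT^{1-1/d}+t^2T^{-1/d}}n\Big)=O(1),$$
since $T^{2-1/d}=O(n)$. This proves the first claim.

On the sample, $\bar f_t-f_*=-e^{-tK}K^{1/2}z+(I-e^{-tK})\varepsilon$. The first term has norm $O(\bar t^{-1/2})$. The second has mean square at most
$$\frac{\varsigma^2}n\sum_i\min(1,T\lambda_i(K))\le\frac{\varsigma^2}n\Big(\operatorname{rank}\Pi+T\|(I-\Pi)S_\Psi^*\|_{HS}^2\Big)=O(1/T),$$
where $\Psi$ is now the kernel feature map. This proves the second claim for $\mu_n$, and (9) transfers it to $\mu$.

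*ii)* Let $k_1,\dots,k_n$ be vectors in a Hilbert space, independent of $\varepsilon$, with $|k_i|\lesssim m^{-1/2}$. The signal part of $\frac1n\sum_ic_{t,i}k_i$ is $\lesssim\sqrt{t/m}$, because $\|\varphi_t(K)K^{1/2}\|\le\sqrt t$. Its noise part has mean square at most $\varsigma^2t^2n^{-2}\sum_i|k_i|^2\lesssim t/m$, because $T=O(n)$.

To bound $q_t$, take $k_i=(r^m_0-r)(\cdot,x_i)\in L^2(\nu)$. To bound $[\bar h_t]_j$, take the row of $\Phi(x_i)$ that belongs to $j\in I_1$, namely $k_i=m^{-1/2}b_j(x_i)\sigma'(g_j(x_i))\alpha^0(x_i)$. ∎

### B.4 Proof of the risk approximation

We may assume that $T\eta\le(C'\Lambda^{C'})^{-1}$ for any prescribed constant $C'$. Indeed, $T/\sqrt m$ is this small by the width condition, and $T/n=O(n^{-2/5})$ is this small unless $n\lesssim1$. If $n\lesssim1$, then $|\theta_t-\theta_0|\le\sqrt T\|y\|_n\lesssim1$. Both predictors are then bounded by $\lesssim1\lesssim1/n$, and the theorem is immediate.

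Let $h_t=\theta_t-\theta_0$, $w_t=h_t-\bar h_t$ and $S=S_\Phi$. Integrating the gradient along the segment from $\theta_0$ to $\theta_t$ gives
$$f_t-\bar f_t=\langle\Phi,w_t\rangle+q_t+e_t+e_t',\tag{10}$$
$$e_t=\int_0^1\mathcal P_{\theta_0+\tau h_t}h_t\,d\tau,\qquad e_t'=\int_0^1\mathcal R_{\theta_0+\tau h_t}h_t\,d\tau.$$
The derivative of $\bar h_t$ is $S^*(y-\bar f_t)$. Equations (1) and (10) therefore yield
$$\dot w_t=-S^*Sw_t-S^*(q_t+e_t)-Y_t,\qquad Y_t=S^*e_t'+(\mathcal P_{\theta_t}+\mathcal R_{\theta_t})^*(f_t-y),\tag{11}$$
with $w_0=0$. Adjoints are taken with respect to $\langle\cdot,\cdot\rangle_n$.

*The bootstrap.* Let $B\ge1$ satisfy $2B^2T\eta\le1$. Consider the maximal initial interval in $[0,T]$ on which
$$|w_t|<B^2\,\bar t\,\eta.\tag{12}$$
Until we choose $B$, the implied constants do not depend on it.

On this interval $|h_t|\lesssim1$ and $|w_t|\le\sqrt m\,(B\sqrt{\bar t}\,\eta)^2$. We apply Proposition B.4 iv) with $h'=\tau\bar h_t$ and $h''=\tau w_t$, using Lemma B.5 ii). It shows that $\mathcal P_{\theta_0+\tau h_t}$ has norm $\lesssim B\sqrt{\bar t}\,\eta$ as a map into $L^2(\nu)$. With parts i) and ii) of the proposition, we get
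$$\|q_t+e_t\|_{L^2(\nu)}\lesssim B\sqrt{\bar t}\,\eta,\qquad \|e_t'\|_{L^1(\nu)}\lesssim\eta,\qquad \|e_t'\|_{L^2(\nu)}\lesssim\sqrt\eta.\tag{13}$$

The vector $Y_t$ consists of five terms, which we bound in turn.

- $|S^*e_t'|\lesssim\eta$, by the $L^1$ bound in (13).
- $|\mathcal R_{\theta_t}^*(\bar f_t-y)|\lesssim\eta$, by Proposition B.4 ii) and $\max_i|\bar f_t(x_i)-y_i|\lesssim1$.
- $|\mathcal P_{\theta_t}^*\varepsilon|\lesssim\eta$, by Proposition B.4 iii).
- $|\mathcal P_{\theta_t}^*(\bar f_t-f_*)|\lesssim B\sqrt{\bar t}\,\eta\cdot\bar t^{-1/2}=B\eta$, by Lemma B.5 i).
- $|(\mathcal P_{\theta_t}+\mathcal R_{\theta_t})^*(f_t-\bar f_t)|\lesssim\sqrt\eta\,\big(\|Sw_t\|_n+B\sqrt{\bar t}\,\eta+\sqrt\eta\big)$, by Proposition B.4 i), (10) and (13).

With $E_t=\sup_{s\le t}\|Sw_s\|_n$, it follows that $|Y_t|\lesssim B\eta+\sqrt\eta\,E_t$.

Spectral calculus gives $\|Se^{-sS^*S}S^*\|=O(\min(1,1/s))$ and $\|Se^{-sS^*S}\|\le s^{-1/2}$. Duhamel's formula for (11) therefore gives
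$$E_t\lesssim B\sqrt{\bar t}\,\eta+\sqrt t\,\big(B\eta+\sqrt\eta\,E_t\big).$$
Since $T\eta$ is small, the last term can be absorbed. Hence $E_t\lesssim B\sqrt{\bar t}\,\eta$ and $|Y_t|\lesssim B\eta$. A second use of Duhamel's formula gives
$$|w_t|\le2\sqrt t\,\sup_{s\le t}\|q_s+e_s\|_n+t\sup_{s\le t}|Y_s|\le C_1\Lambda^{C_1}B\,\bar t\,\eta,$$
with $C_1$ independent of $B$. Choose $B=2C_1\Lambda^{C_1}$, which is allowed because $T\eta$ is small. The last bound is then half of (12). By continuity, (12) holds on all of $[0,T]$.

*The risks.* By (9) and $T=O(n)$,
$$\|\langle\Phi,w_t\rangle\|_{L^2(\mu)}\lesssim\sqrt{\bar t}\,\eta+\bar t\,\eta/\sqrt n\lesssim\sqrt{\bar t}\,\eta.$$
With (10) and (13), this gives $\|f_t-\bar f_t-e_t'\|_{L^2(\mu)}\lesssim\sqrt{\bar t}\,\eta$, and so $\|f_t-\bar f_t\|^2_{L^2(\mu)}\lesssim\bar t\eta^2+\eta\lesssim\eta$. By Lemma B.5 i),
$$|\langle f_t-\bar f_t,\bar f_t-f_*\rangle_{L^2(\mu)}|\lesssim\sqrt{\bar t}\,\eta\cdot\bar t^{-1/2}+\|e_t'\|_{L^1(\mu)}\|\bar f_t-f_*\|_\infty\lesssim\eta.$$
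Finally,
$$\mathcal E(f_t)-\mathcal E(\bar f_t)=\|f_t-\bar f_t\|_{L^2(\mu)}^2+2\langle f_t-\bar f_t,\bar f_t-f_*\rangle_{L^2(\mu)},$$
which proves Theorem 3.1. ∎

## C Proofs of Theorems 3.2 and 4.1

*Proof of Theorem 3.2.* For $s\le1$, w.h.p., $\ell_s\lesssim s$ and $\|f_s\|_\infty+\|\bar f_s\|_\infty\lesssim s$. By Lemmas A.1 i) and A.3, the forcing in (6) satisfies $\|p_s\|_\infty\lesssim m^{-1/2}$ and $\|p_s-p_0\|_\infty\lesssim s/\sqrt m+1/m$. Since $\varphi_{t-s}\le t$, equation (6) gives, for $t\le1$,
$$\|f_t-\bar f_t-tp_0\|_\infty\lesssim t^2/\sqrt m+t/m.$$
The difference of the risks equals $\langle f_t-\bar f_t,\,f_t+\bar f_t-2f_*\rangle_{L^2(\mu)}$. With $Z=\int f_*p_0\,d\mu$, we obtain
$$\big|\mathcal E(f_t)-\mathcal E(\bar f_t)+2tZ\big|\lesssim t^2/\sqrt m+t/m.\tag{14}$$

We can write $Z=v^\top Hv-z_0$. Here $H$ is the symmetric part of the $m\times m$ matrix
$$\frac1n\sum_iy_i\int f_*(x)J^L(x)J^L(x_i)^\top d\mu(x),$$
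and $z_0=\frac1n\sum_iy_i\int f_*(x)r(x,x_i)\,d\mu(x)$. Neither depends on $v$.

The mean of $z_0$ is $\|\int f_*(x)r(x,\cdot)\,d\mu(x)\|_{\mathcal H}^2$. By the reproducing property and Cauchy–Schwarz, it is at least $\|f_*\|^4_{L^2(\mu)}/R^2>0$. Chebyshev's inequality gives $z_0\ge c$ with probability $1-O(1/n)$. By Lemma A.1 i), $|\operatorname{tr}H-z_0|\lesssim m^{-1/2}$. Hence $\|H\|_F\ge\operatorname{tr}H/\sqrt m\ge c/\sqrt m$.

The Carbery–Wright inequality [5] states that a nonzero polynomial $Z$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Z|\le\gamma(\mathbb EZ^2)^{1/2})\le C\sqrt\gamma$. We apply it in $v$ with $\gamma=c\delta^2$, using $\mathbb E_vZ^2\ge2\|H\|_F^2$. With total probability at least $1-\delta$, both (14) and $|Z|\ge c\delta^2/\sqrt m$ hold. Take $t=\delta^2/(C\Lambda^C)$ with $C$ large. By the width condition, the error in (14) is at most $t|Z|$. So the risks differ by at least $t|Z|$, as claimed. ∎

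*Proof of Theorem 4.1.* If $m\le n^8$ and $n\ge1/\delta$, then $\Lambda=O(\log n)$. Theorem 3.1 applies with $T=t_*$, and its bound is at most $n^{-d/(2d-1)}$ for large $n$.

If $m>n^8$, we use Lemma A.3 with $\ell_{t_*}\le t_*\|y\|_n\lesssim n$. It gives $\|f_{t_*}-\bar f_{t_*}\|_\infty\lesssim n^{5/2}m^{-1/2}\le m^{-3/16}$. For large $n$, this distance is therefore at most $m^{-1/8}\le1/n$.

In both cases the theorem follows from (3). ∎
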